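# Optimal Designs and Pixelwise Confidence Intervals under the Poisson-Gauss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse Poisson inverse problems with additive Gaussian noise, the known confidence intervals for one entry of the signal have length governed by the total intensity, so a few bright entries ruin the inference on all the others. We determine what is possible when the design can be chosen. The right quantity is the total intensity after every entry has been capped at the noise level of the entry of interest. We construct one non-adaptive $0/1$ design with $n\gtrsim s\log p\log s$ rows and a debiased LASSO algorithm whose intervals are valid in finite samples for every non-negative signal. On $s$-sparse signals, their squared length is governed by the capped intensity times $\log s$, whatever the dynamic range. The capped intensity is a lower bound for every non-adaptive design, and the factor $\log s$ is optimal, including its constant, even among adaptive designs.

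## 1 Introduction

The debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2018) turns a sparse point estimator into confidence intervals for individual coefficients. Under additive noise of variance $\sigma^2$, these intervals have length of order $\sigma/\sqrt n$, however large the other coefficients are.

Photon noise behaves differently. In the Poisson-Gauss model we choose *masks* $a_1,\dots,a_n\in\{0,1\}^p$, the rows of a matrix $A$, and observe
$$y_i\sim\mathcal P(\langle a_i,x\rangle)+\sigma g_i,\qquad i\in[n].\tag{1}$$
The Poisson variables and the standard Gaussians $g_i$ are independent given the masks. The unknown *scene* $x\in\mathbb R_+^p$ has at most $s$ non-zero entries, and we call its coordinates *pixels*. A mask has *density* $q$ if its entries are i.i.d. Bernoulli$(q)$.

Abdalla and Kur (2024), building on Hunt et al. (2019), developed a debiased LASSO for (1) with masks of constant density. When $n\gg s\log^2p$ and $\|x\|_1\lesssim n/\log p$, their method gives asymptotically valid intervals with length of order
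$$\sqrt{(\|x\|_1+\sigma^2)/n}.\tag{2}$$
Thus each pixel pays for the photon noise of the whole scene.

In optics this is called the multiplex disadvantage (Harwit and Sloane, 1979). It has been quantified mainly for linear reconstruction or for particular families of masks (Wuttig, 2005; Cossairt et al., 2013; Shin et al., 2016). The closest pixelwise analysis is by Scotté et al. (2022). They show that square Hadamard and cosine designs beat a raster scan only on pixels brighter than a constant times the average. In Poisson compressed sensing, the known bounds concern the global estimation error (Raginsky et al., 2010, 2011; Jiang et al., 2015).

Since $A$ is ours to design, the natural question is how short an interval for $x_j$ can be over *all* designs. To the best of our knowledge this has not been answered. The answer involves the capped intensity
$$F_j(t):=t+\sum_{l\ne j}\min\{x_l,t\},$$
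evaluated at the noise level $t=x_j+\sigma^2$ of the pixel itself. Throughout, $\alpha\in(0,1/4]$, $z:=\Phi^{-1}(1-\alpha/2)$, and $\sigma$ is known.

**Theorem 1 (Main Result).** *For every $\varepsilon\in(0,1)$ there is $C_0=C_0(\alpha,\varepsilon)$ with the following property. Let $C_0\le s\le p$, $\tau_0\in(0,1]$ and*
$$n\ge C_0\,s\log p\log s/\tau_0 .$$
*Put $\tau_j:=\max\{x_j+\sigma^2,\tau_0\}$ and $\Psi_j:=F_j(\tau_j)$. There are a random matrix $A\in\{0,1\}^{n\times p}$, whose law does not depend on $x$, and efficiently computable intervals $I_j$ and estimators $\widehat x^d_j$, such that:*

1. *For every $x\in\mathbb R_+^p$, sparse or not, and every $j$, we have $\mathbb P(x_j\in I_j)\ge1-\alpha$.*
2. *For every $s$-sparse $x\in\mathbb R^p_+$ and every $j$, with probability at least $1-\varepsilon$,*
$$|I_j|\le(1+\varepsilon)\,2z\sqrt{\frac{\Psi_j\log s}{n}}.$$
3. *For every $s$-sparse $x\in\mathbb R^p_+$, with probability at least $1-1/p$, the bound $|\widehat x_j^d-x_j|\le C\sqrt{\Psi_j\log s\log p/n}$ holds for all $j$ simultaneously.*

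*Furthermore, suppose that a number $q\in[\tau_j/(4\Psi_j),\tau_j/(2\Psi_j)]$ is given. Then $n\ge C_0s\log p/\tau_0$ rows of a design tuned to $q$ give Item 1, and give $|I_j|\le5z\sqrt{\Psi_j/n}$ with probability at least $1-\varepsilon$.*

There is no restriction on $\|x\|_1$, and the floor $\tau_0$ plays no role when $\sigma\ge1$. We always have $F_j(x_j+\sigma^2)\le\|x\|_1+\sigma^2$, and the ratio of the two can be arbitrarily small. For example, take $\sigma=x_j=1$ and $s-1$ other pixels of brightness $R$. Then (2) is of order $\sqrt{sR/n}$, while our interval has length $O(\sqrt{s\log s/n})$ for every $R$.

Our lower bounds allow masks in $[0,1]^p$ and arbitrary randomization. A design is *adaptive* if $a_i$ may depend on the earlier observations. Intervals are *honest* if they have coverage at least $1-\alpha$ on all $(s+1)$-sparse scenes. They *attain length $\ell$ at $(x,j)$* if $\mathbb P_x(|I_j|\le\ell)\ge3/4$. They attain it *in every position* if this remains true when any permutation of the pixels is applied to both $x$ and $j$. Set
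$$\sigma_*^2:=(e^{1/\sigma^2}-1)^{-1}\in[\sigma^2-\tfrac12,\sigma^2],\qquad \sigma_*:=0\ \text{ if }\sigma=0 .$$

**Theorem 2 (Optimality).** *The following hold for all $n$, $s\le p$ and $\sigma\ge0$.*

1. *Let $x$ be $s$-sparse. If honest intervals based on a non-adaptive design attain length $\ell$ at $(x,j)$ in every position, then*
$$12\,n\ell^2\ge F_j(x_j+\sigma_*^2+\ell).$$
2. *For every $\varepsilon\in(0,1)$ there is $c_0(\alpha,\varepsilon)>0$ with the following property. For any adaptive design and any honest intervals, there are an $s$-sparse $x$ and a pixel with $x_j\ge1$ such that*
$$\mathbb P_x\left(|I_j|>(1-\varepsilon)\,2z\sqrt{\frac{\Psi_j\log s}{n}}\right)\ge c_0 .$$

Suppose that $x_j+\sigma^2\ge1$, or that $\sigma=0$ and $x_j\ge\tau_0$. Since $F_j$ is concave and $F_j(0)=0$, Item 1 gives $\ell^2\ge\Psi_j/(24n)$. Together with the last part of Theorem 1, this identifies $\sqrt{\Psi_j/n}$ as the optimal non-adaptive length, scene by scene and pixel by pixel. A single design that serves all scenes loses a factor $(1+o(1))\log s$ in squared length in the worst case, and no less.

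The same design also competes with adaptive designs tailored to the scene. Here the combination of the two noises has an effect that Poisson noise alone does not have.

**Theorem 3 (Adaptivity).** *Let $x$ be $s$-sparse with support $S$. Suppose that honest intervals based on an adaptive design attain length $\ell_j$ at $(x,j)$ for every $j\in S$.*

1. *If $\sigma=0$, then $\sum_{j\in S}\ell_j^{2r}\ge\sum_{j\in S}\big(F_j(x_j)/(4n)\big)^r$ for every $r>0$.*
2. *If $\sigma\ge1$, then $\sum_{j\in S}\ell_j^2\ge\sum_{j\in S}\Psi_j/(18n\sqrt s)$.*

*The factor $\sqrt s$ is necessary. Let $\sigma\ge1$, let $s\ge C$ be a square, and let $n\ge Cs\log p$. On some scene, an adaptive design attains lengths with $\sum_{j\in S}\ell_j^2\le Cs\sigma^2/n$ in every position, whereas every non-adaptive design needs $\sum_{j\in S}\ell_j^2\ge s^{3/2}\sigma^2/(24n)$.*

Thus, under pure Poisson noise and above the floor, our design is within $O(\sqrt{\log s})$ of the best adaptive one on every scene, in every $\ell_r$ norm of the lengths on the support. With Gaussian noise added, adaptivity can gain a power of $s$.

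We add three remarks on the scope of these results.

- Probabilities include the randomness of the design and of the algorithm, and sparsity refers to the pixel basis.
- On flat scenes, where $\Psi_j\asymp\|x\|_1+\sigma^2$, Theorem 2 confirms that (2) is optimal. Our universal bound exceeds it there by $\sqrt{\log s}$.
- Outside the two regimes described after Theorem 2, the upper and lower bounds need not match. For instance, let $\sigma=0$ and consider a dark pixel among $s$ sources brighter than $s/n$. The smallest admissible $\tau_0$ gives length $O(s\log s\sqrt{\log p}/n)$, and the lower bound is $s/(12n)$.

Several ingredients come from elsewhere. Isolating large entries by sparse masks and medians is the idea behind CountSketch (Charikar et al., 2002). Geometric sequences of densities are used in group testing (Damaschke and Sheikh Muhammad, 2010). Our intervals invert a conditional randomization test (Candès et al., 2018) in distilled form (Liu et al., 2022). To test a non-zero value of $x_j$, we add simulated photons to the exposures in which pixel $j$ was closed.

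Section 2 constructs the preliminary estimators, and Section 3 turns them into intervals. Section 4 specifies the design and proves Theorem 1. Section 5 proves Theorems 2 and 3. Three auxiliary results are proved in the Appendix.

As for notation, $C,c>0$ depend at most on $\alpha$, while $C_\eta$ may also depend on an accuracy parameter $\eta\in(0,1/20]$. We take $\eta$ small in terms of $\alpha$ and $p$ large, and we ignore the rounding of sample sizes. We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm and $\rho(t):=\min\{t,\sqrt t\}$. We use Bernstein's inequality in moment form (Boucheron et al., 2013, Theorem 2.10): if independent $X_i$ satisfy $\sum_i\mathbb E|X_i|^k\le k!\,Vb^{k-2}$ for all $k\ge2$, then
$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>t\Big)\le2e^{-c\min\{t^2/V,\,t/b\}}.$$

## 2 Consistency on the Dim Pixels

To estimate $x_j$, we discard every exposure in which a pixel brighter than $\tau_j$ is open, and we subtract the contribution of the remaining pixels. This section provides the estimators needed for these two steps. The scene is $s$-sparse throughout.

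**Lemma 1.** *Let $\lambda=\lambda_0+\sum_{l\in U}a_lx_l$, where $\lambda_0\ge0$ and $a$ has density $q$. Let $y\sim\mathcal P(\lambda)+\sigma g$. Suppose that $\lambda_0$, $\sigma^2$, $\max_{l\in U}x_l$ and $q\sum_{l\in U}x_l$ are all at most $3v$. Then*
$$\mathbb E|y-\lambda|^k\le Ck!\,v(1+v)^{k/2-1},\qquad k\ge2 .$$
*Moreover, for $t\in(0,1]$, the average of $m$ independent copies of $y$ is within $tv$ of $\mathbb Ey$ with probability at least $1-4e^{-ct^2m\min\{v,1\}}$.*

### 2.1 Screening

**Proposition 4.** *From $C_\eta s\log p/\tau_0$ masks of a suitable density $q_\circ(\eta,s)$, one can efficiently compute $\bar x$ such that, with probability at least $1-p^{-4}$,*
$$|\bar x_l-x_l|\le\eta\,\rho(\tau_l)\qquad\text{for all }l\in[p].\tag{3}$$

Both results are proved in the Appendix. Now fix $j$, write $\tau=\tau_j$, and define
$$\widehat\tau:=\max\{\bar x_j+\sigma^2,\tau_0\},\qquad B:=\{l\ne j:\bar x_l>\widehat\tau\},\qquad U:=[p]\setminus(B\cup\{j\}).$$
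The pixels of $B$ are *bright* and those of $U$ are *dim*. Put
$$\lambda_U(a):=\sum_{l\in U}a_lx_l,\qquad D:=\sum_{l\in U}x_l,\qquad v_q:=\tau+qD,\qquad K:=1+|B|+D/\tau .$$

Assume (3). Then $|\widehat\tau-\tau|\le\eta\tau$. Also $|\bar x_l-x_l|\le\eta(x_l+\tau)$, because $\tau_l\le x_l+\tau$. It follows that $x_l\ge(1-3\eta)\tau$ on $B$ and $x_l\le(1+4\eta)\tau$ on $U$. Consequently,
$$K\le(1+4\eta)\frac{\Psi_j}{\tau}\le2s,\qquad\text{and}\qquad x_l\le2\tau,\quad|\bar x_l-x_l|\le2\eta\sqrt\tau\quad\text{for }l\in U.\tag{4}$$

### 2.2 Consistency of the LASSO

Call a density $q\in[\eta/s,1/2]$ *usable* if $(1-q)^{|B|+1}\ge\eta$. Take a fresh *pilot* sample at a usable density $q$. Keep the rows that vanish on $B\cup\{j\}$, and let $m$ be their number. Let $\widehat v_q$ be $\widehat\tau$ plus the positive part of their average response.

Define isotropic features by $\phi_0(a)=1$ and $\phi_l(a)=(a_l-q)/\sqrt{q(1-q)}$ for $l\in U$. Then $\lambda_U=\langle\phi,\beta^*\rangle$, where $\beta_0^*=qD$ and $\beta^*_l=\sqrt{q(1-q)}\,x_l$. With $\omega:=\eta\sqrt{\widehat v_q/s}$, solve
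$$\widehat\beta\in\arg\min_{\beta\in\mathcal C}\ \frac1{2m}\sum_{i=1}^m\big(y_i-\langle\phi(a_i),\beta\rangle\big)^2+\omega\|\beta\|_1,\tag{5}$$
where
$$\mathcal C:=\Big\{\beta:\ \big|\beta_l/\sqrt{q(1-q)}-\bar x_l\big|\le3\eta\sqrt{\widehat\tau}\ \text{ for all }l\in U\Big\}.$$
Set $\widehat\lambda_q:=\langle\phi,\widehat\beta\rangle$. Restricted eigenvalue bounds for Bernoulli matrices deteriorate as $q\to0$. The box $\mathcal C$ excludes the spiky directions responsible for this.

**Proposition 5.** *Condition on $\bar x$ satisfying (3). Suppose that $q$ is usable and that the pilot sample has at least $C_\eta s\log p/\tau_0$ rows. Then, with probability at least $1-p^{-4}$,*
$$|\widehat v_q/v_q-1|\le2\eta,\qquad\|\widehat\lambda_q(a)-\lambda_U(a)\|_{\psi_1}\le C\eta\sqrt{v_q},\tag{6}$$
*where the norm is taken over a fresh mask $a$ of density $q$.*

**Proof.** Write $v=v_q$. Each of the four events below fails with probability at most $p^{-5}$ when $C_\eta$ is large.

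By Chernoff's inequality, at least a fraction $\eta/2$ of the rows is kept. Given which rows are kept, they are i.i.d. from the model restricted to $U$. By (4), Lemma 1 applies to them, and it gives the first claim in (6).

Next, let $\xi_i=y_i-\lambda_U(a_i)$. We have $\mathbb E|\phi_l|^k\le q^{1-k/2}$ for $k\ge2$. Applying Lemma 1 conditionally on $a_{il}$ gives
$$\mathbb E|\xi_i\phi_l(a_i)|^k\le Ck!\,v\big((1+v)/q\big)^{k/2-1}.$$
Since $q\ge\eta/s$ and $v\ge\tau_0$, Bernstein's inequality yields
$$\Big\|\frac1m\sum_i\xi_i\phi(a_i)\Big\|_\infty\le\frac\eta4\sqrt{\frac vs}\le\frac\omega2,$$
except with probability $2pe^{-cm\eta^2\tau_0/s}$.

By (4), $\beta^*\in\mathcal C$. Let $h=\widehat\beta-\beta^*$, and let $S_0$ be the support of $\beta^*$, so that $|S_0|\le s+1$. Comparing the objective at $\widehat\beta$ and at $\beta^*$ gives
$$\frac1m\sum_i\langle\phi(a_i),h\rangle^2\le3\omega\|h_{S_0}\|_1-\omega\|h_{S_0^c}\|_1\le C\eta\sqrt v\,\|h\|_2.\tag{7}$$
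In particular, $\|h\|_1\le6\sqrt s\|h\|_2$. The box gives $|h_l|\le6\eta\sqrt{q(1-q)v}$ for $l\in U$. Hence either $\|h\|_2\le6\eta\sqrt v$, or $h/\|h\|_2$ belongs to
$$\mathcal T:=\big\{u:\ \|u\|_2=1,\ \|u\|_1\le6\sqrt s,\ u_l^2\le q(1-q)\text{ for }l\in U\big\}.$$

We bound the quadratic form on $\mathcal T$ from below by truncation, as in Mendelson (2015). For $u\in\mathcal T$,
$$\mathbb E\Big(\sum_{l\in U}u_l\phi_l\Big)^4\le3+\sum_{l\in U}\frac{u_l^4}{q(1-q)}\le4,$$
so $\mathbb E\langle\phi,u\rangle^4\le81$. The bounded Lipschitz function $\psi(t)=\min\{t^2,162\}$ therefore satisfies $\mathbb E\psi(\langle\phi,u\rangle)\ge1/2$. With independent random signs $\epsilon_i$, symmetrization, contraction and Bernstein's inequality give
$$\begin{aligned}\mathbb E\sup_{u\in\mathcal T}\Big|\frac1m\sum_i\psi(\langle\phi(a_i),u\rangle)-\mathbb E\psi(\langle\phi,u\rangle)\Big|&\le C\sqrt s\;\mathbb E\Big\|\frac1m\sum_i\epsilon_i\phi(a_i)\Big\|_\infty\\&\le C\sqrt s\Big(\sqrt{\frac{\log p}m}+\frac{\log p}{m\sqrt q}\Big)\le\frac18 .\end{aligned}$$
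By the bounded differences inequality, the supremum is at most $1/4$ except with probability $e^{-cm}$. The quadratic form is then at least $1/4$ on $\mathcal T$. In view of (7), we obtain $\|h\|_2\le C\eta\sqrt v$ in both cases.

Finally, $\widehat\lambda_q-\lambda_U=h_0+\sum_{l\in U}h_l\phi_l$. The summands are independent, centered and bounded by $6\eta\sqrt v$, and their total variance is at most $\|h\|_2^2$. Bernstein's inequality gives the second claim in (6). ∎

## 3 Uncertainty Quantification under Poisson-Gauss Noise

Take a further *inference* sample of at most $n$ independent rows, where row $i$ has a deterministic density $q_i$. In this section we condition on the screening and pilot data. If an earlier step had too few rows to be carried out, we give $\bar x_l$ and $\widehat\lambda_q$ the default value $0$, and $\widehat v_q$ the default value $\widehat\tau$.

Let $\chi_i$ indicate that $q_i$ is usable and that $a_i$ vanishes on $B$. Put $b_i:=a_{ij}$, $w_i:=\chi_i/\widehat v_{q_i}$ and $\pi_i:=\mathbb E\chi_i$. The information in the sample is
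$$\mathcal J:=\sum_i\frac{q_i(1-q_i)\pi_i}{v_{q_i}}=\sum_{i:\,q_i\text{ usable}}\frac{q_i(1-q_i)^{|B|+1}}{\tau+q_iD}.\tag{8}$$
Let $\widehat{\mathcal J}$ be the same sum with $\widehat v_{q_i}$ in place of $v_{q_i}$. The debiased estimator is
$$\widehat x_j^d:=\bar x_j+\frac1{\widehat{\mathcal J}}\sum_i(b_i-q_i)\,w_i\big(y_i-b_i\bar x_j-\widehat\lambda_{q_i}(a_i)\big).\tag{9}$$

For the interval, draw independent unit-rate Poisson processes $N_i$, and define for $\theta\ge0$
$$f_i(\theta):=w_i\big(y_i+(1-b_i)N_i(\theta)-\bar x_j-\widehat\lambda_{q_i}(a_i)\big).$$
Let $b^{(0)}=b$, and let $b^{(1)},\dots,b^{(n)}$ be fresh independent copies of the vector $b$. Set $T_r(\theta):=\sum_i(b_i^{(r)}-q_i)f_i(\theta)$ and
$$P^\pm(\theta):=\frac{\#\{0\le r\le n:\ \pm T_r(\theta)\ge\pm T_0(\theta)\}}{n+1},\qquad I_j:=\big\{\theta\ge0:\ \min\{P^+(\theta),P^-(\theta)\}>\alpha/2\big\}.\tag{10}$$

**Proposition 6.** *Let $\Lambda:=\mathcal J\rho(\tau)^2$.*

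1. *The set $I_j$ is an interval, and $\mathbb P(x_j\in I_j)\ge1-\alpha$ for every $x\in\mathbb R_+^p$.*

*Suppose in addition that $x$ is $s$-sparse, that (3) holds, and that (6) holds at all usable $q_i$. Then:*

2. *If $\Lambda\ge C_\eta$, then $|I_j|\le(2z+C\eta)/\sqrt{\mathcal J}$ with probability at least $1-\eta$.*
3. *If $\Lambda\ge\log p$, then $|\widehat x_j^d-x_j|\le C\sqrt{\log p/\mathcal J}$ with probability at least $1-p^{-4}$.*

### 3.1 Validity

**Proof of Item 1.** We have $T_r(\theta)-T_0(\theta)=\sum_i(b_i^{(r)}-b_i)f_i(\theta)$. Only the terms with $b_i=0$ depend on $\theta$, and they are non-decreasing. So $P^+$ is non-decreasing, $P^-$ is non-increasing, and $I_j$ is an interval, possibly empty.

Given the masks, the variables $y_i+(1-b_i)N_i(x_j)$ are independent, with laws
$$\mathcal P\Big(x_j+\sum_{l\ne j}a_{il}x_l\Big)+\sigma g_i .$$
These laws do not involve $b$, and neither do $w_i$ and $\widehat\lambda_{q_i}(a_i)$. Hence $(f_i(x_j))_i$ is independent of $b$, and $T_0(x_j),\dots,T_n(x_j)$ are exchangeable. It follows that $\mathbb P(P^\pm(x_j)\le\alpha/2)\le\alpha/2$. ∎

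By monotonicity, the endpoints of $I_j$ can be found to any accuracy by bisection, simulating $N_i$ only at the queried points. Rounding them outwards preserves coverage.

### 3.2 Length

**Proof of Item 2.** Keep $\eta$ fixed, and let $o(1)$ denote quantities that vanish as $\Lambda\to\infty$, uniformly in all other parameters. Consider the grid
$$\Theta:=\big\{\theta_t:=x_j+t/\sqrt{\mathcal J}:\ t\in\eta\mathbb Z,\ |t|\le4/\eta,\ \theta_t\ge0\big\},$$
whose size is bounded in terms of $\eta$. For $\theta=x_j+\delta\in\Theta$ we have $|\delta|=o(1)\rho(\tau)$.

**The moments.** Given $\chi_i=1$ and $b_i$, write $f_i(\theta)=w_i(\xi_i+\Delta_i)$. Here $\xi_i$ is the centered Poisson-Gauss noise at intensity $x_j+(1-b_i)\delta+\lambda_U(a_i)$, and
$$\Delta_i=x_j-\bar x_j+(1-b_i)\delta+\lambda_U(a_i)-\widehat\lambda_{q_i}(a_i).$$
With $v=v_{q_i}$, we have $\mathbb E\xi_i^2\le(1+o(1))v$. By (3) and (6), $\|\Delta_i\|_{\psi_1}\le C\eta\sqrt v$. Using Lemma 1 and $(1+v)/v^2\le2/\rho(\tau)^2$, we obtain
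$$\mathbb Ef_i(\theta)^2\le(1+C\eta)\frac{\pi_i}{v},\qquad\mathbb Ef_i(\theta)^4\le\frac{C\pi_i}{v\rho(\tau)^2}.\tag{11}$$

**The reference distribution.** Let $W_k=\sum_iq_i(1-q_i)|f_i(\theta)|^k$. By (11),
$$\mathbb EW_2\le(1+C\eta)\mathcal J,\qquad\operatorname{Var}W_2\le\mathbb EW_4\le C\mathcal J^2/\Lambda .$$
So, with probability $1-o(1)$, we have $W_2\le(1+C\eta)\mathcal J$ and $W_3\le\sqrt{W_2W_4}=o(\mathcal J^{3/2})$.

Given the $f_i(\theta)$, the variable $T_1(\theta)$ is a sum of independent centered terms. Their variances sum to $W_2$, and their third absolute moments sum to at most $W_3$. Apply Lindeberg's replacement argument to a smooth step of width $\eta$. For a suitable $z'=z+C\eta$, each of the events $\{\pm T_1(\theta)\ge z'\sqrt{\mathcal J}\}$ then has conditional probability at most $1-\Phi(z+\eta)+o(1)$.

Since $1-\Phi(z+\eta)<\alpha/2$ and $n\ge\Lambda$, Hoeffding's inequality over the $n$ copies shows that, with probability $1-o(1)$, for all $\theta\in\Theta$,
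$$\pm T_0(\theta)\ge z'\sqrt{\mathcal J}\quad\Longrightarrow\quad P^\pm(\theta)\le\alpha/2.\tag{12}$$

**The observed statistic.** The variable $Z:=T_0(x_j)/\sqrt{\mathcal J}$ is centered, and its variance is at most $2$ by (11). So $|Z|\le1/\eta$ except with probability $2\eta^2$. Next,
$$T_0(\theta)-T_0(x_j)=-\sum_iq_i(1-b_i)w_i\big(N_i(\theta)-N_i(x_j)\big).$$
This has mean $-\delta\widehat{\mathcal J}$ and variance at most $C\mathcal J(|\delta|+\delta^2)/\tau=o(\mathcal J)$. Put $\zeta=\widehat{\mathcal J}/\mathcal J$, so that $|\zeta-1|\le3\eta$. With probability $1-o(1)$,
$$\big|T_0(\theta_t)/\sqrt{\mathcal J}-(Z-\zeta t)\big|\le\eta\qquad\text{for all }\theta_t\in\Theta.\tag{13}$$

**Conclusion.** Let $t_+$ be the smallest point of $\eta\mathbb Z$ with $\zeta t_+\ge Z+z'+\eta$. Let $t_-$ be the largest with $\zeta t_-\le Z-z'-\eta$. Then $|t_\pm|\le4/\eta$ and $t_+-t_-\le2z+C\eta$.

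If $\theta_{t_+}\ge0$, then (12), (13) and monotonicity give $I_j\subset[\theta_{t_-},\theta_{t_+}]$. The left bound is automatic when $\theta_{t_-}<0$. If $\theta_{t_+}<0$, then $P^-\le\alpha/2$ at the smallest point of $\Theta$, so $I_j\subset[0,\eta/\sqrt{\mathcal J}]$. The total failure probability is at most $2\eta^2+o(1)\le\eta$. ∎

**Proof of Item 3.** Let $X_i$ be the summands in (9). Since $b_i$ is independent of the other entries of $a_i$, we have $\sum_i\mathbb EX_i=\widehat{\mathcal J}(x_j-\bar x_j)$. Therefore
$$\widehat x_j^d-x_j=\widehat{\mathcal J}^{-1}\sum_i(X_i-\mathbb EX_i).$$
As in (11), Lemma 1, (3) and (6) give $\sum_i\mathbb E|X_i|^k\le k!\,C^k\mathcal J\rho(\tau)^{2-k}$ for $k\ge2$. By Bernstein's inequality, the centered sum is at most $C(\sqrt{\mathcal J\log p}+\log p/\rho(\tau))$ in absolute value, with probability at least $1-p^{-4}$. The first term dominates because $\Lambda\ge\log p$. ∎

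## 4 The Debiased Algorithm under the Harmonic Design

It remains to choose the densities. Since $(1+qD/\tau)^{-1}\ge(1-q)^{D/\tau}$, formula (8) gives
$$\tau\mathcal J\ge\sum_iq_i\,u(q_i),\qquad u(q):=(1-q)^K\,\mathbf 1\{(1-q)^K\ge\eta\}.\tag{14}$$
The best density is about $1/K$, which varies with the pixel and with the scene. However, $\int_0^1q(1-q)^K\,dq/q=1/(K+1)$ for every $K$. We therefore spread the densities according to the harmonic weight $dq/q$.

Fix a small $\gamma=\gamma(\varepsilon)\le1/50$, and then a small $\eta\le2^{-1/\gamma}$. Put
$$q^{(k)}:=\tfrac12e^{-\gamma k},\qquad0\le k\le k_*:=\lceil\gamma^{-1}\log(s/\gamma)\rceil .$$
Note that $\eta/s\le q^{(k_*)}\le\gamma/(2s)$.

**Algorithm 1.**

*Design.* Draw, independently and in advance:

- $\gamma n$ screening rows of density $q_\circ$;
- $\gamma n$ pilot rows, divided equally among $q^{(0)},\dots,q^{(k_*)}$;
- $\gamma n$ inference rows of density $1/2$;
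- $(1-3\gamma)n$ inference rows, divided equally among $q^{(1)},\dots,q^{(k_*)}$.

*Computation.* Compute $\bar x$ by Proposition 4. For each pixel $j$, form $B$ and $U$, and solve (5) at every usable density.

*Return* $\widehat x^d_j$ from (9) and $I_j$ from (10).

**Proof of Theorem 1.** Item 1 follows from Item 1 of Proposition 6.

Let $x$ be $s$-sparse. When $C_0$ is large, the screening and pilot samples are large enough for Propositions 4 and 5, and $k_*+1\le p$. So, except with probability $2p^{-2}$, (3) holds and (6) holds for all pixels and all usable densities. On this event we claim that
$$\tau\mathcal J\ge(1-8\gamma)\frac n{K\log s}.\tag{15}$$

If $K\le1/\gamma$, the rows of density $1/2$ alone contribute at least $\gamma n2^{-1-1/\gamma}$ to (14). This exceeds $n/\log s$ because $s\ge C_0$.

Suppose that $K>1/\gamma$. Since $u$ is non-increasing, $\max\{\eta,2^{-K}\}\le\gamma$ and $K\le2s$, we have
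$$(e^\gamma-1)\sum_{k=1}^{k_*}q^{(k)}u(q^{(k)})\ge\int_{q^{(k_*)}}^{1/2}u(q)\,dq\ge\frac{1-\gamma}{K+1}-\frac\gamma{2s}\ge\frac{1-3\gamma}K .$$
Each of these densities has $(1-3\gamma)n/k_*$ rows, and $k_*(e^\gamma-1)\le(1+2\gamma)\log s$ for $s\ge C_0$. This proves (15).

Combining (15) with (4) gives
$$\mathcal J\ge\frac{1-8\gamma}{1+4\eta}\cdot\frac n{\Psi_j\log s},\qquad\Lambda\ge\tau_0\,\tau\mathcal J\ge\frac{C_0\log p}4 .$$
Items 2 and 3 now follow from Proposition 6, with a union bound over $j$ for the latter.

For the tuned design, take $\gamma n$ screening rows, and give density $q$ to $\gamma n$ pilot rows and $(1-2\gamma)n$ inference rows. Write $q=t\tau/\Psi_j$ with $t\in[1/4,1/2]$. Bernoulli's inequality and (4) give $(1-q)^K\ge(1-t)^{1+4\eta}$. By (14),
$$\mathcal J\ge(1-2\gamma)\,2^{-4\eta}\,\frac{3n}{16\Psi_j}\ge\frac n{6\Psi_j},$$
and hence $\Lambda\ge C_0\log p/12$. Since $2\sqrt6<5$, Proposition 6 completes the proof. ∎

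## 5 Optimality among All Designs

Let $Q_\lambda$ be the law of $\mathcal P(\lambda)+\sigma g$. The following bound is proved in the Appendix.

**Lemma 2.** *For $\lambda\ge0$ and $u>0$,*
$$\mathrm{KL}(Q_\lambda\|Q_{\lambda+u})\le\min\Big\{u,\frac{u^2}{2(\lambda+\sigma_*^2)}\Big\}\le\frac{3u^2}{2(\lambda+\sigma_*^2+u)}.$$

Suppose that honest intervals attain length $\ell$ at $(x,j)$, and let $\delta>\ell$. The event $\{x_j+\delta\in I_j\}$ has probability at most $\alpha+1/4$ under $x$, and at least $1-\alpha$ under $x+\delta e_j$. The two laws are therefore at total variation distance at least $1/4$. Write $\lambda_i=\langle a_i,x\rangle$. For any design, adaptive or not, Pinsker's inequality and the chain rule give
$$\frac18\le\mathbb E_x\sum_{i=1}^n\mathrm{KL}\big(Q_{\lambda_i}\|Q_{\lambda_i+\delta a_{ij}}\big).\tag{16}$$
Below we use the convention $0/0=0$.

### 5.1 The case when the design is non-adaptive

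**Lemma 3.** *Let $a\in[0,1]^p$ and $w\in\mathbb R_+^p$, with $w_j=\max_lw_l>0$. For a uniformly random permutation $\pi$,*
$$\mathbb E\,\frac{a_{\pi(j)}}{\sum_lw_la_{\pi(l)}}\le\frac1{\sum_lw_l}.$$

**Proof.** Let $L=\sum_lw_la_{\pi(l)}$ and $m_l=\mathbb E[a_{\pi(l)}/L]$. Then $\sum_lw_lm_l\le1$, so it suffices to show that $m_j\le m_l$ for every $l$.

Put $d=a_{\pi(j)}-a_{\pi(l)}$. Exchanging $\pi(j)$ and $\pi(l)$ changes $d$ to $-d$, and $L$ to $L'=L-d(w_j-w_l)$. We may assume $w_l>0$, since other indices do not contribute to the sum. Then $L,L'>0$ whenever $d\ne0$, and
$$2(m_j-m_l)=\mathbb E\Big[\frac dL-\frac d{L'}\Big]=-\mathbb E\,\frac{d^2(w_j-w_l)}{LL'}\le0 .\qquad∎$$

**Proof of Item 1 of Theorem 2.** Let $\delta>\ell$. Put $w_j=x_j+\sigma_*^2+\delta$ and $w_l=\min\{x_l,w_j\}$ for $l\ne j$, so that $\sum_lw_l=F_j(w_j)$.

Place each $x_l$ at position $\pi(l)$. Since $a_{\pi(j)}\le1$, Lemma 2 bounds the contribution of a mask $a$ to (16) by
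$$\frac{3\delta^2}2\cdot\frac{a_{\pi(j)}}{\sum_lw_la_{\pi(l)}}.$$
The law of the masks does not depend on $\pi$. Averaging over $\pi$ and applying Lemma 3 gives $1/8\le3n\delta^2/(2F_j(w_j))$. Now let $\delta\downarrow\ell$. ∎

### 5.2 The case when the design is adaptive

Both remaining proofs use the same fact: the shares $a_{ij}x_j/\lambda_i$ of the pixels in one exposure sum to at most one. For the sharp constant, we combine it with a Bayesian argument in the spirit of Stein and Wald (1947).

**Proof of Item 2 of Theorem 2.** Choose $\gamma>0$ with $(1-\varepsilon)(1+\gamma)^{3/2}\le1-\varepsilon/2$. Let $R$ be large and put $R_k=R^{s+1-k}$. Draw $x_k$ uniformly from $[R_k,(1+\gamma)R_k]$, independently for $k\le s$, and set the other pixels to zero. For large $R$,
$$\Psi_k\le k(x_k+\sigma^2)+\sum_{l>k}x_l\le(1+\gamma)^2kR_k .$$
Let $H=\sum_{k\le s}1/k\ge\log s$ and $d_k=(1-\varepsilon)(1+\gamma)z\sqrt{kHR_k/n}$. It suffices to find $k$ with $\mathbb P(|I_k|>2d_k)\ge c_0$ under this prior.

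Reveal the Poisson counts $Y_i$, the Gaussian noise, all auxiliary randomness, and all pixels other than $k$. On its range, the posterior density $f$ of $x_k$ is proportional to $\prod_i\lambda_i^{Y_i}e^{-\lambda_i}$. With $\underline\lambda_i=\sum_{l\le s}a_{il}R_l\le\lambda_i$, we obtain
$$(\log f)''\ge-\kappa_k,\qquad\kappa_k:=\sum_iY_ia_{ik}^2/\underline\lambda_i^2 .$$
Given the past and $x$, the count $Y_i$ has mean $\lambda_i\le(1+\gamma)\underline\lambda_i$. Hence $\sum_kR_k\,\mathbb E\kappa_k\le(1+\gamma)n$. We can therefore fix $k$ with $R_k\mathbb E\kappa_k\le(1+\gamma)n/(kH)$, and for this $k$,
$$d_k^2\,\mathbb E\kappa_k\le(1-\varepsilon/2)^2z^2.\tag{17}$$

Let $\widehat x$ be the midpoint of $I_k$, defined arbitrarily if $I_k$ is empty or unbounded. Fix $M>1$, and suppose first that $[\widehat x-Md_k,\widehat x+Md_k]$ lies in the range of $x_k$. The function
$$t\mapsto e^{\kappa_kt^2/2}\big(f(\widehat x+t)+f(\widehat x-t)\big)$$
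is even and convex, so it is non-decreasing on $[0,Md_k]$. The posterior probability that $|x_k-\widehat x|\le d_k$ is therefore at most $G_M(d_k^2\kappa_k)$, where
$$G_M(u):=\int_0^1e^{-ut^2/2}dt\Big/\int_0^Me^{-ut^2/2}dt .$$
In the remaining case, $|x_k-\widehat x|\le d_k$ forces $x_k$ to be within $(M+1)d_k$ of an end of its range. This has probability at most $2(M+1)d_k/(\gamma R_k)$, which vanishes as $R\to\infty$.

By Dini's theorem, $G_M$ decreases uniformly on $[0,\infty]$ to the concave function $2\Phi(\sqrt u)-1$. Put $c_0=\Phi(z)-\Phi((1-\varepsilon/2)z)$, and take first $M$ and then $R$ large. Jensen's inequality and (17) give
$$\mathbb P(|x_k-\widehat x|\le d_k)\le2\Phi\big((1-\varepsilon/2)z\big)-1+c_0=1-\alpha-c_0 .$$
Since $I_k$ covers $x_k$ with probability at least $1-\alpha$, it follows that $\mathbb P(|I_k|>2d_k)\ge c_0$. ∎

**Proof of Theorem 3.** By (16) and Lemma 2, $\ell_j^{-2}\le4\,\mathbb E_x\sum_ia_{ij}/(\lambda_i+\sigma_*^2)$ for $j\in S$. Therefore
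$$\sum_{j\in S}\frac{x_j}{\ell_j^2}\le4n,\qquad\ell_j^2\ge\frac{\sigma_*^2}{4n}.\tag{18}$$
Let $\nu=r/(r+1)$. By Hölder's inequality, (18), and $\min\{x_j,x_l\}\le x_j^{1-\nu}x_l^\nu$,
$$(4n)^r\sum_{j\in S}\ell_j^{2r}\ge\Big(\sum_lx_l^\nu\Big)^{r+1}\ge\sum_{j\in S}F_j(x_j)^r.\tag{19}$$
This proves Item 1.

Now let $\sigma\ge1$, so that $\sigma_*^2\ge\sigma^2/2$, and put $X=\sum_l\sqrt{x_l}$. By (18), and by (19) with $r=1$, we have $12n\sum_{j\in S}\ell_j^2\ge X^2+|S|\sigma^2$. On the other hand, $\min\{x_l,x_j+\sigma^2\}\le\sqrt{x_l}(\sqrt{x_j}+\sigma)$. Hence
$$\sum_{j\in S}\Psi_j\le X^2+|S|\sigma^2+|S|\sigma X\le(1+\sqrt s/2)\,(X^2+|S|\sigma^2).$$
This proves Item 2.

For the last claim, let $s=k^2$. Take $k$ pixels of brightness $\sigma^2$ and $s-k$ pixels of brightness $\sigma^2/s$. For a non-adaptive design, Item 1 of Theorem 2 gives $\ell_j^2\ge k\sigma^2/(24n)$ for every $j\in S$.

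The adaptive design spends $n/3$ rows on Proposition 4 and sets $E=\{l:\bar x_l>\sigma^2/2\}$. With probability at least $1-p^{-4}$, this is the set of the $k$ bright pixels. It then applies the tuned design of Theorem 1 twice, with $\varepsilon=1/8$ and $n/3$ rows each time:

- With $E^c$ closed, the bright pixels have $\Psi_j=(k+1)\sigma^2$, and $q=1/(k+1)$ is admissible.
- With $E$ closed, the dim pixels have $\Psi_j\le2\sigma^2$, and $q=1/4$ is admissible.

The resulting intervals are honest, because coverage holds conditionally on $E$. They attain lengths with $\sum_{j\in S}\ell_j^2\le C(k^2+s)\sigma^2/n$. ∎

## Appendix

**Proof of Lemma 1.** For $0\le t\le1/v$,
$$\mathbb Ee^{t(\lambda+\sigma^2)}\le\exp\Big(6tv+q\sum_{l\in U}(e^{tx_l}-1)\Big)\le1+Ctv.\tag{20}$$
Let $\xi=y-\lambda$ and $u=(1+v)^{-1/2}$. Since $e^{\pm u}-1\mp u\le u^2$, we have $\mathbb E[\cosh(u\xi)\mid a]\le e^{u^2(\lambda+\sigma^2)}$. Hence
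$$\sum_{k\ge2}\frac{u^k\,\mathbb E|\xi|^k}{k!}\le2\,\mathbb E[\cosh(u\xi)-1]\le Cu^2v,$$
which gives the moment bound. By (20), $\|\lambda\|_{\psi_1}\le Cv$. The second claim follows by applying Bernstein's inequality separately to $\xi$ and to $\lambda$. ∎

**Proof of Proposition 4.** Let $\kappa=\eta/4$, $M=\lceil10/\kappa^2\rceil$ and $q_\circ=1/(10Ms)$.

*Step 1: median of means.* Use $C_\eta s\log p$ rows. By Chernoff's inequality, each pixel $l$ is open in at least $CM\log p$ of them, except with probability $p^{-6}$. Split these rows into groups of size $M$, and let $\bar x_l$ be the median of the group averages.

In a given group, another non-zero pixel is open with probability at most $Msq_\circ=1/10$. If none is open, Chebyshev's inequality shows that the average is within $\kappa\sqrt{\tau_l}$ of $x_l$ with probability at least $9/10$. By Hoeffding's inequality and a union bound, except with probability $2p^{-5}$,
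$$|\bar x_l-x_l|\le\kappa\sqrt{\tau_l}\qquad\text{for all }l.$$
If $t_*:=\max\{\sigma^2,\tau_0\}\ge1$, this proves (3).

*Step 2: pixels below one photon.* Suppose that $t_*<1$. Let $t_r=2^{-r}$, and let $r_*$ be the largest $r$ with $t_r\ge t_*$. Put $V_0=\{l:\bar x_l\le1\}$. We maintain the invariant
$$x_l\le2t_r\ \text{ on }V_r,\qquad x_l\ge t_r/2\ \text{ off }V_r,$$
which holds for $r=0$ by Step 1.

In round $r=0,\dots,r_*$, take $C_\eta s2^r(\log p+r_*-r)$ fresh rows. For $l\in V_r$, replace $\bar x_l$ by the average response over the rows that open $l$ and vanish off $V_r$. A row qualifies with probability at least $q_\circ/2$, because $|V_r^c|\le s$. Its expected response exceeds $x_l$ by at most $2sq_\circ t_r\le\kappa t_r/2$.

By Chernoff's inequality and Lemma 1 with $v=t_r$, we get $|\bar x_l-x_l|\le\kappa t_r$ for all $l\in V_r$, except with probability $p^{-5}2^{r-r_*}$. The set $V_{r+1}:=\{l\in V_r:\bar x_l\le t_{r+1}\}$ then satisfies the invariant.

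It remains to check (3) in three cases.

- If $l\notin V_0$, then $\tau_l\ge1/2$, and the bound of Step 1 suffices.
- If $l$ was last updated in a round $r<r_*$, then $x_l\ge t_r/4$, so $\kappa t_r\le\eta\rho(\tau_l)$.
- If $l$ was last updated in round $r_*$, then $\tau_l\ge t_*>t_{r_*}/2$, with the same conclusion.

The rounds use at most $C_\eta s2^{r_*}\log p\le C_\eta s\log p/\tau_0$ rows in total. The failure probability is at most $4p^{-5}\le p^{-4}$. All masks can be drawn in advance. ∎

**Proof of Lemma 2.** The bound $u$ follows from $Q_{\lambda+u}\ge e^{-u}Q_\lambda$. When $\sigma=0$, the divergence equals $u-\lambda\log(1+u/\lambda)\le u^2/(2\lambda)$.

Next, let $\lambda=0<\sigma$. The density of $Q_u$ with respect to $Q_0$ at $y$ is $e^{-u}G(u)$, where
$$G(u)=\sum_{k\ge0}\frac{u^k}{k!}c_k,\qquad c_k=e^{(ky-k^2/2)/\sigma^2}.$$
Put $b=e^{-1/\sigma^2}$ and $r_k=c_{k+1}/c_k=r_0b^k$. Write $\langle\cdot\rangle$ for the average over $k$ with weights proportional to $u^kc_k/k!$. Then
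$$-(\log G)''=\langle r_k\rangle^2-b\langle r_k^2\rangle\le(1-b)r_0^2,$$
so $\log G(u)\ge ur_0-(1-b)r_0^2u^2/2$. Under $Q_0$ we have $\mathbb Er_0=1$ and $\mathbb Er_0^2=1/b$. Hence
$$\mathrm{KL}(Q_0\|Q_u)=u-\mathbb E\log G(u)\le\frac{u^2}{2\sigma_*^2}.$$

In general, split $u=u_1+u_2$ in the proportion $\lambda:\sigma_*^2$. We have $Q_\lambda=\mathcal P(\lambda)*Q_0$ and $Q_{\lambda+u}=\mathcal P(\lambda+u_1)*Q_{u_2}$. By data processing, the divergence is at most
$$\frac{u_1^2}{2\lambda}+\frac{u_2^2}{2\sigma_*^2}=\frac{u^2}{2(\lambda+\sigma_*^2)}.$$
The last inequality of the lemma follows from $u+w\le\frac32\max\{u,2w\}$ with $w=\lambda+\sigma_*^2$. ∎
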